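# Dominant Models under Recursive Score Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Kasa argue that a policymaker who repeatedly tests and replaces her model ends up using the one with the largest large deviations rate function. This paper computes long-run model use in their linear Gaussian economy, under a recursive Lagrange Multiplier test with fixed thresholds. We assume a uniformly stable state equation, a globally stable self-confirming equilibrium for each model at which the test is passed, and sufficient experimentation. With gain $\eta$, a model with a random regressor and residual survives for $\exp((I+o(1))/\sqrt\eta)$ periods, where $I$ is an explicit index. Rate functions at speed $1/\eta$ therefore vanish and cannot rank such models. The index does rank them: model $i$ has long-run share $\exp(-(\max_jI_j-I_i+o(1))/\sqrt\eta)$, even when selection depends on history. With serially independent data, independent selection and two nondegeneracy conditions, we find every share up to a factor $1+o(1)$, which settles ties. In that setting, among single-equation models with intercepts and a common threshold, those with the fewest coefficients dominate, even if a larger model is true.

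JEL Classification Numbers: C12, D83, E59

## 1. Introduction

Policymakers discard models that fail statistical tests. They also act on the models they keep, and so help to produce the data on which those models are tested. Which models does this process favor, and by how much?

Cho and Kasa formalize the question in *Learning and Model Validation*.[^1] Their policymaker (1) holds a finite class of linear models, (2) updates the current one by least squares with constant gain $\eta$, (3) bases policy on it while a recursive Lagrange Multiplier (LM) statistic stays below a threshold, and (4) draws a new model after a rejection. Their main result, Theorem 4.8, asserts that the model with the largest rate function is used almost all the time. The argument is that model $i$ lasts about $e^{S_i/\eta}$ periods. The numbers $S_i$ are not computed in general, and ties are not treated. Cho and Kasa list a fuller characterization of the dominant model, and more realistic selection rules, as open problems.

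There is an obstacle to computing $S_i$. The LM statistic averages squared products of residuals and regressors, and with Gaussian shocks these have no exponential moments. A short burst of shocks of size $\eta^{-1/4}$ carries the statistic over its threshold while the coefficients hardly move. Such bursts are far more likely than an escape of the coefficients. We show that $S_i=0$ for every model in which some equation has a random regressor and a random residual. All such models tie under the original criterion.

This paper supplies the criterion that separates them. Throughout, we assume a uniformly stable state equation, globally stable equilibria that pass the test, fixed thresholds, and sufficient experimentation. There are two main results.

Theorem 4.4 gives the exponential order of each model's long-run share in terms of a *survival index*, computed from impulse responses at the model's self-confirming equilibrium. It allows several equations, lagged endogenous variables, feedback, history-dependent selection, and two normalizations of the score. Models with infinite index beat all others, but are not ranked among themselves.

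Theorem 4.9 gives the shares up to a factor $1+o(1)$, for Cho and Kasa's own statistic, serially independent data, independent selection, and nondegenerate mean dynamics. For single-equation models with intercepts or zero means, and a common threshold, the ranking is lexicographic. The number of coefficients matters first, and the number of random regressors second. Models that remain tied coexist, in proportions that we compute.

Several strands of earlier work are relevant. The idea that the longest-lived model dominates is Cho and Kasa's, and it descends from Kandori, Mailath, and Rob (1993). Foster and Young (2003) study learning by hypothesis testing in games. Cho, Williams, and Sargent (2002) and Williams (2019) characterize coefficient escapes at speed $1/\eta$. Ba (2026) studies which models persist when switching is governed by a Bayes factor. Under that rule, Jin (2026) shows that of two correctly specified models with exogenous data, the one with the smaller learning coefficient persists. Our parsimony result needs neither correct specification nor exogenous data.

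On the probabilistic side, the dominance of one large term in sums with stretched exponential tails, and the Gaussian correction to it, go back to Nagaev (1969). Gantert, Ramanan, and Rembart (2014) treat weighted sums. Nickelsen and Touchette (2018), Meerson (2019), and Ferré (2024) find sublinear speeds for time averages of powers of Gaussian processes. We borrow the use of isoperimetry for Gaussian polynomials from Borell (1978) and Ledoux (1990), and the use of polar coordinates from Hashorva, Korshunov, and Piterbarg (2015). These papers concern a given process. Here the process and the normalization of the statistic both depend on recursive estimates, and we need first passage times and long-run frequencies.

Section 2 previews the results in a cobweb model. Section 3 states the assumptions, and Section 4 contains the theorems. Section 5 turns to the Phillips curve, and Section 6 concludes. Two longer proofs are in the appendices.

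[^1]: Numbered references to Cho and Kasa are to the working paper. The journal version is Cho and Kasa (2015).

## 2. An Example

Let the price follow the cobweb equation
$$x_n=\alpha E_{n-1}x_n+\bar\beta_1w_{1,n-1}+\bar\beta_2w_{2,n-1}+e_n,\qquad \alpha<1,\quad \bar\beta_1\bar\beta_2\ne0 .$$
The sequences $(w_{1,n},w_{2,n})$ and $e_n$ are independent of each other, and each is i.i.d. nondegenerate Gaussian with mean zero. Model 1 forecasts with $w_1$ alone, and model 2 with $w_2$ alone. Model 3 uses both, and is correctly specified.

The agent applies the LM test with threshold $\bar\theta>2$. After a rejection she draws model $i$ with probability $\pi^i>0$. For simplicity, confine the estimates to neighborhoods of the equilibria that are small enough for the mean dynamics never to cause a rejection.

Put $\Delta=\bar\theta-1$. We show in Section 4.4 that, as $\eta\to0$, models 1 and 2 both have mean lifetime
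$$\mathsf E\tau\sim\sqrt{\frac\pi2}\Big(\frac\Delta\eta\Big)^{1/4}\exp\Big(\sqrt{\frac\Delta\eta}-\frac3{8\Delta}+\frac14+\frac{(2+\alpha)\Delta}4\Big).\tag{2.1}$$
The importance of the omitted variable does not appear. Feedback appears only in the constant, and positive feedback lengthens a model's life. The two false models share the long run in the ratio $\pi^1:\pi^2$. The share of the true model is of exact order
$$\eta^{1/4}\exp\Big(-\frac{\sqrt{\bar\theta-1}-\sqrt{\bar\theta-2}}{\sqrt\eta}\Big).\tag{2.2}$$
It vanishes even when $\alpha=0$, so that the data are exogenous.

## 3. A General Framework

### 3.1. Models

The state $Y_n\in\mathbb R^d$ stacks endogenous variables, exogenous variables, controls, and lags. The model class $\mathcal M$ is finite. A model is a finite list of regressions
$$x_j(Y_n)=\beta_j'\phi_j(Y_n)+\xi_j(\beta,Y_n),$$
where $x_j$ and $\phi_j$ are affine maps and the equation defines the residual $\xi_j$. Let $k$ be the total number of coefficients. We omit the model index $i$ when only one model is under discussion.

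### 3.2. Data-Generating Process

Policy is a function of the model in use and its current coefficients. After substituting this policy, the economy follows
$$Y_n=a_i(\beta_{n-1})+A_i(\beta_{n-1})Y_{n-1}+D_i(\beta_{n-1})\varepsilon_n\tag{3.1}$$
while model $i$ is in use. The $\varepsilon_n$ are i.i.d. standard Gaussian vectors in $\mathbb R^d$. The matrices $D_i$ may be singular.

**Assumption 3.1.** *The maps $a_i,A_i,D_i$ are twice continuously differentiable near the set of feasible coefficients. For some norm on $\mathbb R^d$ and some $\rho\in(0,1)$, we have $\|A_i(\beta)\|\le\rho$ for all $i$ and all feasible $\beta$.*

Cho and Kasa assume stationarity for each fixed $(i,\beta)$. We ask for a common norm because switching among stable matrices can be explosive. We call the data *serially independent* if every $A_i$ is identically zero.

### 3.3. Model Updating and Self-Confirming Equilibria

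Let $z=(\beta_j,R_j,v_j)_j$ collect the coefficients, the symmetric second moment matrices, and the residual variances. These are updated by
$$z_n=\Pi_K\big[z_{n-1}+\eta H(z_{n-1},Y_n)\big],\qquad H=\big(R_j^{-1}\phi_j\xi_j,\ \phi_j\phi_j'-R_j,\ \xi_j^2-v_j\big)_j ,$$
where $\Pi_K$ is Euclidean projection on a set $K$. Let $\mu_z$ be the stationary law of (3.1) with the coefficients frozen, and put $\bar H(z)=\mu_zH(z,\cdot)$. The mean dynamics are
$$\dot z\in\bar H(z)-N_K(z),\tag{3.2}$$
where $N_K$ is the normal cone.

**Assumption 3.2.** *For each model, $K$ is compact and convex, and on it each $R_j$ is positive definite and each $v_j$ is positive. There is an interior point $z^*$, the self-confirming equilibrium, that is asymptotically stable for (3.2) and attracts all of $K$.*

Solutions of (3.2) are unique, Lipschitz in time, and continuous in the initial point (Brezis (1973)). By compactness, the attraction is uniform on $K$.

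### 3.4. Model Validation

The score is $\Lambda(z,y)=(\phi_j(y)\xi_j(\beta,y))_j\in\mathbb R^k$, and $\Lambda_n=\Lambda(z_{n-1},Y_n)$. The test has gain $\gamma=\eta^\omega$ for a fixed $\omega\in(0,1]$, and its statistic is
$$\theta_n=(1-\gamma)\theta_{n-1}+\gamma\,\Lambda_n'W_n^{-1}\Lambda_n .$$
Model $i$ is rejected when $\theta_n$ exceeds a fixed threshold $\bar\theta_i$. We allow two normalizations:
$$\text{Test I: } W_n=\operatorname{diag}(v_{j,n}R_{j,n}),\qquad\quad \text{Test II: } W_n=(1-\gamma)W_{n-1}+\gamma\Lambda_n\Lambda_n' .$$
Test I with $\gamma=\eta$ is Cho and Kasa's statistic (4.18), with the residual variance estimated as in their footnote 14.[^2]

Let $\Omega^*=\mu_{z^*}[\Lambda(z^*,\cdot)\Lambda(z^*,\cdot)']$. Put $W^*=\operatorname{diag}(v_j^*R_j^*)$ under Test I and $W^*=\Omega^*$ under Test II. The resting level of the statistic is $\theta^*=\operatorname{tr}(W^{*-1}\Omega^*)$.

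**Assumption 3.3.** *For each model, $W^*$ is positive definite and $\Delta=\bar\theta-\theta^*>0$.*

[^2]: Test II and the option of a faster test gain come from our recollection of the journal version. We have not checked them against its text, and we make no claim about the threshold calibration used there.

### 3.5. Model Selection

At date zero and after each rejection, the policymaker chooses a model $i$ and initial estimates $z\in K_i$, and sets $\theta=0$. Under Test II she also chooses $W$ from a fixed compact set of positive definite matrices. The state $Y$ is not reset, and $Y_0$ is fixed. Her choice may be random and may depend on the whole past, but not on future shocks. A *spell* is the interval between two successive choices.

**Assumption 3.4.** *For each $i$ and each neighborhood $\mathcal U$ of $(z_i^*,W_i^*)$ there is $c>0$ with the following property. For small $\eta$, after any history ending in a rejection, model $i$ is chosen with initial values in $\mathcal U$ with probability at least $\eta^c$.*

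Independent draws with full support satisfy this. So does any rule based on past performance, if it is mixed with such draws with probability $\eta$.

## 4. Analysis

Unless stated otherwise, limits are taken as $\eta\to0$, and $C,c$ denote positive constants independent of $\eta$. We write
$$\lambda=\gamma^{-1/2},\qquad \ell=\log(1/\eta),\qquad L=12\lceil\eta^{-3}\rceil .$$
The number of periods until the next rejection is $\tau$.

### 4.1. The Survival Index

For a square summable sequence of shocks $h=(h_t)_{t\ge1}$, the impulse response at the equilibrium is
$$V_t(h)=\sum_{s=1}^tA(\beta^*)^{t-s}D(\beta^*)h_s .$$
Let $\Lambda_t(h)$ be the homogeneous quadratic part of $\Lambda(z^*,\cdot)$, evaluated at $V_t(h)$. Put $\chi=0$ under Test I and $\chi=1$ under Test II, and define
$$\Theta(h)=\sum_{t\ge1}\Lambda_t(h)'\Big[W^*+\chi\sum_{s\le t}\Lambda_s(h)\Lambda_s(h)'\Big]^{-1}\Lambda_t(h).$$
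Let $\Theta_n(h)$ be the sum of the first $n$ terms. We will see that a burst of shocks $\sqrt\lambda\,h$ raises the statistic by about $\Theta(h)$. The *survival index* is the least cost of a burst that causes a rejection:
$$I=\inf\big\{\tfrac12\|h\|^2:\ \Theta(h)>\Delta\big\}.\tag{4.1}$$
Under Test I, $\Theta$ is homogeneous of degree four, so
$$I=\tfrac12\sqrt{\Delta/\kappa},\qquad\kappa=\sup_{\|h\|=1}\Theta(h).\tag{4.2}$$

**Lemma 4.1.** *The index is positive. It is finite if and only if, in some equation, the residual and at least one regressor have positive variance under $\mu_{z^*}$. If $0<I'<I$, then $\sup\{\Theta(h):\|h\|^2\le2I'\}<\Delta$.*

*Proof.* Since $\sum|V_t(h)|^2\le C\|h\|^2$, we have $\Theta(h)\le C\sum|\Lambda_t(h)|^2\le C\|h\|^4$. Hence $I>0$.

The vectors $V_t(h)$ fill the linear space parallel to the support of $\mu_{z^*}$. So the variance condition says that $\Lambda_t(h)\neq0$ for some $h$ and $t$. This is necessary for $I<\infty$, and under Test I it is clearly sufficient.

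For Test II, fix such an $h$ and its first such $t$. Append $r(h_1,\dots,h_t)$ to any finite string and let $r\to\infty$. The last new score has exact order $r^2$, and the earlier ones are $O(r)$. The last new term of $\Theta$ is therefore $w/(1+w)$ with $w\ge cr^2$. Repeating this shows that $\Theta$ is unbounded.

Finally, choose $r>1$ with $r^2I'<I$, and let $\|h\|^2\le2I'$. The matrices $S_t=\chi\sum_{s\le t}\Lambda_s(h)\Lambda_s(h)'$ satisfy $S_t\le CW^*$. Hence
$$r^{-4}W^*+S_t\le\frac{r^{-4}+C}{1+C}\,(W^*+S_t),$$
and so $\Delta\ge\Theta(rh)\ge\frac{1+C}{r^{-4}+C}\Theta(h)$. ∎

### 4.2. ODE Approximation and Rejection Probabilities

The next lemma describes one model, run for $L$ periods without replacement, when a burst is added to typical shocks. Its proof is in Appendix A.

**Lemma 4.2.** *There are closed symmetric sets $\mathcal A_\eta\subset(\mathbb R^d)^L$, with Gaussian measure tending to one, whose elements have all entries of norm at most $\ell$, and for which the following holds. Fix $M$. Let the shocks be $\varepsilon=\varepsilon'+\sqrt\lambda\,h$, with $\varepsilon'\in\mathcal A_\eta$ and $\|h\|\le M$. Let $z_0\in K$, $0\le\theta_0\le\bar\theta$ and $|Y_0|^4+|W_0|\le M\eta^{-7}$. Then, uniformly in these data:*

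*(a) $\max_{L/4\le t\le L}|z_t-z^*|\to0$.*

*(b) If $\tau>L/2$, then $\theta_L\le\theta^*+\Theta(\tilde h)+o(1)$, where $\tilde h_t=(1-\gamma)^{(L-t)/4}h_t$ for $t\le L$ and $\tilde h_t=0$ afterwards.*

*(c) If $\tau>L/2$ and $h$ consists of zeros followed by a fixed string $h^\circ$ of length $n$, then $\theta_L=\theta^*+\Theta_n(h^\circ)+o(1)$.*

*(d) There is a neighborhood $\mathcal U$ of $(z^*,W^*)$ such that $\tau>L$ for small $\eta$ whenever $h=0$, $\theta_0=0$, $|Y_0|\le\ell^2$ and $(z_0,W_0)\in\mathcal U$.*

Two standard facts convert this into probabilities. Let $\varepsilon$ be standard Gaussian in any finite dimension, and let $\mathcal A$ be closed and symmetric with $\mathsf P(\varepsilon\in\mathcal A)\ge1/2$. Then
$$\mathsf P\big(\operatorname{dist}(\varepsilon,\mathcal A)>r\big)\le e^{-r^2/2},\qquad \mathsf P(\varepsilon\in\mathcal A+h)\ge\tfrac12e^{-\|h\|^2/2}.\tag{4.3}$$
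The first follows from Gaussian isoperimetry (Borell (1975)). The second follows from a change of variables, Jensen's inequality, and symmetry.

We also need to control the state that one spell leaves to the next. Put
$$Z_0=1+|Y_0|^4,\qquad Z_n=(1-\eta)Z_{n-1}+1+|\varepsilon_n|^4 .$$
In the norm of Assumption 3.1, convexity gives $|Y_n|^4\le\rho|Y_{n-1}|^4+C(1+|\varepsilon_n|^4)$. Under Test II, $|W_n|\le(1-\gamma)|W_{n-1}|+C\gamma(1+|Y_n|^4)$ between resets. Induction then gives $|Y_n|^4+|W_n|\le CZ_n$, whichever models are used.

Call date $n$ *calm* if $Z_n\le\eta^{-7}$. Lemma 4.2 applies from every calm date. Outside an event of probability at most $e^{-1/\eta}$, we have $|\varepsilon_{n-s}|^4\le\eta^{-3}(1+s)$ for all $s\ge0$. In that case $\sum_s(1-\eta)^s(1+|\varepsilon_{n-s}|^4)\le\eta^{-6}$. This has two consequences. Given a calm date, any particular later date is calm with probability at least $1-e^{-1/\eta}$. And, by the ergodic theorem, the dates that are not calm have upper density at most $e^{-1/\eta}$ almost surely.

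**Proposition 4.3.** *Let $0<I'<I$, and let $I''>I$ if $I$ is finite. For small $\eta$, conditionally on any history up to a calm date at which the model is in use:*

*(a) $\mathsf P(\tau=n)\le e^{-I'\lambda}$ for every $n\ge L$.*

*(b) $\mathsf P(\tau\le L)\ge e^{-I''\lambda}$, if $I$ is finite.*

*(c) Uniformly over starting states as in Lemma 4.2(d), $\lambda^{-1}\log\tau\to I$ in probability.*

*Proof.* Take $I'<I_1<I$. By Lemmas 4.1 and 4.2(b), $\tau=L$ is impossible when the shocks lie within $\sqrt{2I_1\lambda}$ of $\mathcal A_\eta$. So (4.3) gives $\mathsf P(\tau=L)\le e^{-I_1\lambda}$. Conditioning at date $n-L$ gives $\mathsf P(\tau=n)\le e^{-I_1\lambda}+e^{-1/\eta}$. Since $\lambda\le\eta^{-1/2}$, this proves (a).

For (b), choose a finite string with $\Theta_n(h^\circ)>\Delta$ and $\frac12\|h^\circ\|^2<I''$. Then apply Lemma 4.2(c) and the second inequality in (4.3).

For (c), Lemma 4.2(d) and part (a) give the lower bound. If $I<\infty$, part (b) gives $\mathsf P(\tau>nL)\le(1-e^{-I''\lambda})^n+ne^{-1/\eta}$, which yields the upper bound. ∎

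### 4.3. The Dominant Model

Let $\pi(i,N)$ be the fraction of the first $N$ periods in which model $i$ is used. Put $I^*=\max_iI_i$.

**Theorem 4.4.** *Let Assumptions 3.1–3.4 hold, under either test.*

*(a) If $I^*<\infty$, then for each $\delta>0$ and each sufficiently small $\eta$, almost surely, for every $i$,*
$$e^{-(I^*-I_i+\delta)/\sqrt\gamma}\le\liminf_{N\to\infty}\pi(i,N)\le\limsup_{N\to\infty}\pi(i,N)\le e^{-(I^*-I_i-\delta)/\sqrt\gamma}.$$

*(b) If $I_i<I^*=\infty$, then for each $M$ and each sufficiently small $\eta$, almost surely, $\limsup_N\pi(i,N)\le e^{-M/\sqrt\gamma}$.*

*In both cases the combined long-run share of the models with the largest index tends to one as $\eta\to0$.*

*Proof.* Divide time into windows of length $L$. Let $r_n$ be the fraction of the first $n$ windows that contain a rejection. Fix $0<I_i'<I_i$, and $I_i''>I_i$ when $I_i$ is finite. We claim that for small $\eta$, almost surely for all large $n$,
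$$e^{I_i'\lambda}r_n-e^{-1/(2\eta)}\le\pi(i,nL)\le e^{I_i''\lambda}r_n+e^{-1/(2\eta)},\tag{4.4}$$
where the upper bound is asserted only for finite $I_i$. Note that the windows that start at or contain a date that is not calm have upper density at most $2Le^{-1/\eta}$.

*Upper bound.* A window in which model $i$ is used either starts with model $i$ or contains a rejection. Take $I_i<I_2<I_i''$. A window that starts with model $i$ at a calm date contains a rejection with conditional probability at least $e^{-I_2\lambda}$. By the strong law for bounded martingale differences, the fraction of such windows is at most $e^{I_2\lambda}r_n+o(1)$ as $n\to\infty$. The upper bound follows.

*Lower bound.* Take $I_i'<I_1<I_i$, and call a spell of model $i$ *long* if it lasts at least $e^{I_1\lambda}$ periods. Let $T$ be a calm rejection date. We show that, given the history just before the choice at $T$, a long spell begins in $[T,T+2L]$ with probability at least $e^{-C\ell^3}$.

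The burst that ended one spell may also end the next, so we first wait for it to pass. Put $m=\lceil\ell^2\rceil$. With probability at least $(\eta^c/2)^{m+1}$, the next $m$ shocks have norm at most $\ell$ and every choice made in $[T,T+m]$ is model $i$. On this event, date $T+m$ is calm and $|Y_{T+m}|\le C\ell$.

From there, by Proposition 4.3(a), one of two things happens with probability tending to one. Either the current spell is long, or it ends within $L$ periods during which all shocks have norm at most $\ell$. In the second case it ends at a calm date with $|Y|\le\ell^2$. The next choice is then model $i$, started in $\mathcal U$, with probability at least $\eta^c$. By Proposition 4.3(c), that spell is long with probability tending to one. This proves the bound $e^{-C\ell^3}$.

Apply this bound to the first rejection in each window, when that date is calm. For fixed $\eta$, success is determined within a bounded number of windows. The martingale strong law therefore applies along arithmetic progressions of windows. Each long spell is credited to at most three windows, so as $n\to\infty$,
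$$\pi(i,nL)\ge\frac{e^{I_1\lambda-C\ell^3}}{3L}\big(r_n-2Le^{-1/\eta}\big)-o(1).$$
Since $\ell^3=o(\lambda)$, this proves (4.4).

If $I^*<\infty$, sum (4.4) over $i$, with $I_i'$ and $I_i''$ close to $I_i$. The shares sum to one, so $r_n$ eventually lies between $e^{-(I^*+\delta/2)\lambda}$ and $e^{-(I^*-\delta/2)\lambda}$. Substituting in (4.4) gives (a). If $I^*=\infty$, the lower bound gives $\limsup_n r_n\le e^{-M\lambda}$ for any $M$ and small $\eta$. The upper bound then gives (b). ∎

The index can often be evaluated. Call a single-equation model *centered* if it has an intercept, or if its regressors and residual have mean zero at the equilibrium. Let $q$ be its number of random regressors, so that $q=k-1$ in the first case and $q=k$ in the second. At the equilibrium, the residual of a centered model has mean zero and is orthogonal to the current regressors. It is therefore independent of them. Hence $W^*=v^*R^*$ and $\theta^*=k$ under both tests.

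**Corollary 4.5.** *Let the data be serially independent, and consider centered single-equation models with a common threshold. Under either test, $k_i<k_j$ implies $I_i>I_j$. Under Test I, $I=\sqrt{\bar\theta-k}$ whenever $q\ge1$.*

*Proof.* Standardize the residual and the random regressors. Apart from a zero entry for the intercept, $\Lambda_t(h)=e_tw_t$, where $(e_t,w_t)\in\mathbb R^{1+q}$ are orthonormal coordinates of $h_t$. The least value of $\frac12|h_t|^2$ that produces $e_tw_t=l_t$ is $|l_t|$. Thus
$$I=I(\Delta,q)=\inf\Big\{\sum_t|l_t|:\ l_t\in\mathbb R^q,\ \sum_tl_t'\Big[\mathrm{Id}+\chi\sum_{s\le t}l_sl_s'\Big]^{-1}l_t>\Delta\Big\}.$$
For $\chi=0$ and $q\ge1$ this equals $\sqrt\Delta$. In general it is nonincreasing in $q$. Multiplying all $l_t$ by $r<1$ multiplies the constrained sum by at least $r^2$, so $I(r^2\Delta,q)\le rI(\Delta,q)$. If $k_i<k_j$, then $\Delta_j<\Delta_i$ and $q_j\ge\max(q_i,1)$. Therefore $I(\Delta_j,q_j)<I(\Delta_i,q_j)\le I(\Delta_i,q_i)$. ∎

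With serial dependence, the index also responds to dynamic misspecification.

**Corollary 4.6.** *Under Test I, consider a centered single-equation model with $q\ge1$. Suppose that its residual process and regressor process are independent at the equilibrium. Let $r(t)$ be the autocorrelation of the residual, and $\Gamma(t)$ the autocovariance of the standardized random regressors. Then*
$$\max_{|e|=1}\sum_{t\in\mathbb Z}r(t)^2|\Gamma(t)e|^2\ \le\ \frac{\bar\theta-k}{I^2}\ \le\ \sum_{t\in\mathbb Z}|r(t)|\,\|\Gamma(t)\| .$$
*In particular $I\le\sqrt{\bar\theta-k}$, with equality if and only if $r(t)\Gamma(t)=0$ for all $t\neq0$.*

*Proof.* The middle term is $4\kappa$. By translation invariance and density, we may use two-sided sequences in (4.2). Write the standardized responses of the residual and the regressors as $\langle b_t,h\rangle$ and $B_th$. By independence, the $b_t$ and the rows of the $B_t$ span orthogonal subspaces. The unit vector $h=(b_0+B_0'e)/\sqrt2$ gives the lower bound.

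For the upper bound, let $h^1,h^2$ be the projections of a unit vector on the two subspaces. Then $\Theta(h)=\sum_t|(b_t'\otimes B_t)(h^1\otimes h^2)|^2$ and $\|h^1\otimes h^2\|^2\le1/4$. The Gram operator has blocks $r(t-s)\Gamma(t-s)$, so its norm is at most $\sum|r(t)|\|\Gamma(t)\|$. ∎

### 4.4. Exact Shares

By Corollary 4.5, ties in the index are common, and perturbing the economy's parameters need not remove them. To resolve them we need lifetimes up to a factor $1+o(1)$.

Let the data be serially independent. Define
$$g(z,\varepsilon)=\sum_j\frac{\xi_j^2}{v_j}\,\phi_j'R_j^{-1}\phi_j,\quad\text{evaluated at }Y=a(\beta)+D(\beta)\varepsilon,$$
and put $\bar g(z)=\mathsf Eg(z,\varepsilon)$. Let $\theta^{\max}(z_0)$ be the supremum of the solution of $\dot\theta=\bar g(z)-\theta$, $\theta(0)=0$, along the solution of (3.2) from $z_0$.

**Assumption 4.7.** *The data are serially independent, and Test I is used with $\gamma=\eta$. Choices are independent of the past: model $i$ is drawn with fixed probability $\pi^i>0$, and its initial estimates from a fixed law $F^i$ with full support on $K_i$. For each model, $I<\infty$, the eigenvalues of the Jacobian of $\bar H$ at $z^*$ have negative real parts, and $F^i(\theta^{\max}=\bar\theta)=0$.*

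Put $w_i=F^i(\theta^{\max}<\bar\theta)>0$. This is the limiting probability that a new spell reaches the equilibrium.

Write $x=(z,\theta)$ and $x^*=(z^*,\theta^*)$. Let $J$ be the Jacobian at $x^*$ of the mean field $m(x)=(\bar H(z),\bar g(z)-\theta)$. Let $\Sigma$ solve
$$J\Sigma+\Sigma J'+\operatorname{Cov}(H,g)=0,\tag{4.5}$$
where the covariance is taken at $z^*$.

Let $Q(z,\varepsilon)$ be the part of $g$ of degree four in $\varepsilon$. Then $Q(z^*,\cdot)=\sum_jb_jc_j$, where $b_j$ and $c_j$ are the quadratic parts of $\xi_j^2/v_j^*$ and $\phi_j'R_j^{*-1}\phi_j$. Since $\Theta(h)=\sum_tQ(z^*,h_t)$, we have $\kappa=\max_{|u|=1}Q(z^*,u)$. For unit vectors $u$, define
$$\psi(u)=\frac I2\Big(\frac{\nabla_zQ(z^*,u)}\kappa,\ \frac1\Delta\Big),\qquad s(u)=\frac{I^2}\kappa\sum_jb_j(u)c_j(u)\big(b_j(u)+c_j(u)\big),$$
$$\Psi(u)=\exp\big(\tfrac12\psi(u)'\Sigma\psi(u)-s(u)\big).$$
Finally, put
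$$p(\eta)=\mathsf E\Big[\Psi(\varepsilon/|\varepsilon|)\,\mathbf 1\{g(z^*,\varepsilon)>\Delta/\eta\}\Big].\tag{4.6}$$
This is an integral over a single shock. The first term in the exponent of $\Psi$ accounts for ordinary fluctuations of the estimates and the statistic before the shock arrives. The second accounts for the shock's effect on its own normalization.

**Proposition 4.8.** *For a model satisfying the conditions in Assumption 4.7, the length of a spell started from $F^i$ satisfies*
$$p_i(\eta)\,\mathsf E\tau\to w_i,\qquad \mathsf P\big(p_i(\eta)\tau>t\big)\to w_ie^{-t}\quad(t>0).$$

The proof is in Appendix B.

**Theorem 4.9.** *Let Assumptions 3.1–3.3 and 4.7 hold. For small $\eta$ the long-run shares exist almost surely, and*
$$\lim_{N\to\infty}\pi(i,N)=(1+o(1))\,\frac{\pi^iw_i/p_i(\eta)}{\sum_j\pi^jw_j/p_j(\eta)} .$$
*For a centered single-equation model,*
$$p(\eta)\sim\frac{\bar\Psi\,e^{(k-q)/2}}{\Gamma(q/2)}\Big(\frac t2\Big)^{q/2-1}e^{-t},\qquad t=\sqrt{\frac{\bar\theta-k}\eta}.\tag{4.7}$$
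*Here $\Gamma$ is the gamma function, and $\bar\Psi$ is the uniform average of $\Psi$ over the unit vectors that maximize $Q(z^*,\cdot)$.*

*If all models are of this kind and have a common threshold, those with a positive limiting share are exactly those that minimize $(k_i,q_i)$ lexicographically. Their limiting shares are proportional to $\pi^iw_i/\bar\Psi_i$.*

*Proof.* With serially independent data and independent choices, the spells are i.i.d. The first claim follows from the renewal-reward theorem and Proposition 4.8.

For a centered model, $g(z^*,\varepsilon)=e^2(k-q+|w|^2)$, where $(e,w)\in\mathbb R^{1+q}$ are orthonormal coordinates of $\varepsilon$. Condition on $y=k-q+|w|^2$, and use $\mathsf P(e^2>x)\sim\sqrt{2/(\pi x)}\exp(-x/2)$. The exponent $(y+t^2/y)/2$ has minimum $t$ at $y=t$, with second derivative $1/t$. Laplace's method gives
$$\mathsf P(g>t^2)\sim\frac{\exp((k-q)/2)\,t^{q/2-1}}{2^{q/2}\Gamma(q/2)}\sqrt{\frac2{\pi t}}\,\sqrt{2\pi t}\,\exp(-t).$$
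Given $g>t^2$, the direction of $\varepsilon$ concentrates on the maximizing set $\{e^2=|w|^2=1/2\}$ (Appendix B, Step 1). Its law is invariant under a change of sign of $e$ and under orthogonal transformations of $w$. It therefore converges to the uniform law on that set. This proves (4.7), and the last claim follows. ∎

We can now verify Section 2. Counting $w_{n-1}$ among the shocks of date $n$ makes the data serially independent. For each model the Jacobian of $\bar H$ has eigenvalues $-(1-\alpha)$ and $-1$. Our assumptions hold with $w_i=1$ when $K_i$ is a small sublevel set of a quadratic Lyapunov function.

For model 1 or 2, choose units with $R^*=v^*=1$, and put $b=\beta-\beta^*$. The residual is $e-(1-\alpha)bw$, where $e$ and $w$ are independent standard normals. Let $S=R+v-2$. The linearized drifts of $(b,S,\theta)$ are $-(1-\alpha)b$, $-S$ and $-S-(\theta-1)$. Their innovations are $we$, $w^2+e^2-2$ and $w^2e^2-1$. By (4.5),
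$$\Sigma_{bb}=\frac1{2(1-\alpha)},\quad\Sigma_{SS}=2,\quad\Sigma_{S\theta}=1,\quad\Sigma_{\theta\theta}=3,\quad\Sigma_{bS}=\Sigma_{b\theta}=0 .$$
At a maximizer, $s=\Delta$, and in these coordinates $\psi=\frac{\sqrt\Delta}2(\pm2(1-\alpha),-1,1/\Delta)$. Hence
$$\log\bar\Psi=\frac3{8\Delta}-\frac14-\frac{(2+\alpha)\Delta}4 .$$
Formula (4.7) with $k=q=1$ gives (2.1). Comparing it with the case $k=q=2$ gives (2.2).

### 4.5. Discussion

By Proposition 4.3(c), $\eta\log\tau\to0$ in probability whenever $I<\infty$. For such a model, the rate in Cho and Kasa's Lemma 4.6 can only be zero. Their argument obtains a positive rate by treating the statistic as a continuous function of the coefficients. Parts (a) and (c) of Lemma 4.2 show that the statistic can move by a fixed amount while the coefficients stay put. Our argument does not bear on bounded shocks, or on tests that reject only when the coefficients escape.

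Theorem 4.4 confirms their principle that the longest-lived models dominate, whatever the details of selection. The limit $\eta\to0$ is essential, since part (a) gives every model a positive share at any fixed small gain. Longevity, however, need not reflect fit. Cho and Kasa's Proposition 4.9 states that a true model dominates when the data are exogenous. Equation (2.2) shows that this fails for the LM test with a common threshold.

## 5. Another Example

In Sargent's (1999) economy, inflation is $f_n=f(\beta_{n-1})+\sigma_2\varepsilon_{2n}$ and unemployment is $u_n=\bar u-\vartheta\sigma_2\varepsilon_{2n}+\sigma_1\varepsilon_{1n}$, with $\sigma_1,\sigma_2>0$. The central bank has two models. The statistical Phillips curve regresses $u_n$ on $(1,f_n)$, and implies the target $f(\beta)=-\beta_0\beta_1/(1+\beta_1^2)$. The vertical Phillips curve regresses $u_n$ on a constant, and implies a target of zero.

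In the first model, beliefs $\beta$ generate population coefficients $(\bar u+\vartheta f(\beta),-\vartheta)$. The equilibrium is $\beta^*=((1+\vartheta^2)\bar u,-\vartheta)$, where the Jacobian of $\bar H$ has eigenvalues $-1/(1+\vartheta^2)$ and $-1$. In the second model all eigenvalues are $-1$. Assumption 3.2 therefore holds if each $K_i$ is a small sublevel set of a quadratic Lyapunov function.

Take a common threshold $\bar\theta>2$ and a selection rule satisfying Assumption 3.4. By Lemma 4.1, the statistical Phillips curve has a finite index and the vertical one has an infinite index. So the vertical Phillips curve dominates under either test, for all parameter values. Cho and Kasa reach this conclusion by a numerical calibration.

Under Test I with $\gamma=\eta$, and initial estimates drawn as in Assumption 4.7, Proposition 4.8 also gives the mean life of the statistical Phillips curve. It is asymptotic to a constant times $\eta^{-1/4}\exp\sqrt{(\bar\theta-2)/\eta}$.

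These are statements about the limit. Coefficient escapes are very cheap in Sargent's calibration, and at the gains used in simulations they may well arrive before a burst does.

## 6. Concluding Remarks

In the Gaussian economies studied here, a model with a random regressor and residual is eventually rejected because of a burst of shocks. The cost of the cheapest burst determines which model dominates. With serially independent data, we have also found the polynomial and constant factors that decide among models of equal cost.

Three questions remain open. We have not resolved ties with serially dependent data or under Test II. We have not ranked models whose indices are both infinite. And we have held thresholds fixed, although the index depends directly on them. A policymaker who wants validation to reward fit could use (4.1) to study how the threshold, or the statistic itself, should be changed.

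## Appendix A. Proof of Lemma 4.2

We write $\tilde O(x)$ for a quantity bounded by $C\ell^Cx$. All polynomials are functions of $y\in\mathbb R^d$ of degree at most four, and $\|f\|$ is the largest absolute coefficient of $f$. Recall that $\eta\le\gamma=\lambda^{-2}$.

**Step 1. The typical set.** A *block* is a set of $b=\lceil\lambda\rceil$ consecutive dates in $[1,L]$. Let $\bar Y^z$ solve (3.1) from zero with the coefficients frozen at $z$. Fix an $\eta$-net of $K$ whose size is polynomial in $1/\eta$. Consider the shock sequences for which $\max_t|\varepsilon_t|\le\ell$ and
$$\Big|\sum_{t\in B}\big(f(\bar Y^z_t)-\mu_zf\big)\Big|\le b^{2/3}\tag{A.1}$$
for every block $B$, net point $z$, and monomial $f$.

The means of the summands and their covariances decay geometrically, so the sum has second moment $O(b)$. It is a Gaussian polynomial of degree at most four. For such polynomials every $L^r$ norm is at most a constant, depending only on $r$, times the $L^2$ norm (Janson (1997), Theorem 5.10). Thus each condition fails with probability smaller than any power of $\eta$, and there are only polynomially many conditions. Let $\mathcal A_\eta$ be the intersection of this set with its negative. The rest of the proof is deterministic.

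**Step 2. Averaging.** Along the realized coefficient path, write $Y_t=Y_t'+\sqrt\lambda V_t$. Here $Y'$ solves (3.1) from $Y_0$ with shocks $\varepsilon'$, and
$$V_0=0,\qquad V_t=A(\beta_{t-1})V_{t-1}+D(\beta_{t-1})h_t .$$
Then $\sum|V_t|^2\le C$. Put $t_0=0$ if $|Y_0|\le\ell^2$, and $t_0=\lceil\ell^2\rceil$ otherwise. For $t\ge t_0$ we have $|Y_t'|=\tilde O(1)$.

Since $|z_t-z_{t-1}|\le C\eta(1+|Y_t|^2)$, the estimates move by $\tilde O(\eta\lambda)=\tilde O(1/\lambda)$ over a block after $t_0$. Choose a net point $z$ within $\eta$ of their value at the start of the block, and drive $\bar Y^z$ by $\varepsilon'$. In the norm of Assumption 3.1,
$$|Y'_t-\bar Y^z_t|\le\rho|Y'_{t-1}-\bar Y^z_{t-1}|+\tilde O(1/\lambda),$$
so these differences sum to $\tilde O(1)$ over the block. Also $\mu_zf$ is Lipschitz in $z$. Hence (A.1) gives $\sum_{t\in B}(f(Y_t')-\mu_{z_{t-1}}f)=O(\lambda^{2/3}\|f\|)$ for every polynomial $f$.

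Now let $f_t$ be arbitrary polynomials, indexed by an interval of dates after $t_0$. Cut the interval into blocks and one remainder. On each block, replace the $f_t$ by the one with least norm. This gives
$$\sum_t\big(f_t(Y_t')-\mu_{z_{t-1}}f_t\big)=\tilde O\Big(\lambda^{-1/3}\sum_t\|f_t\|+\lambda\max_t\|f_t\|+\lambda\sum_t\|f_t-f_{t-1}\|\Big).\tag{A.2}$$
The estimate is pathwise, so the $f_t$ need not be adapted.

**Step 3. The estimates.** Fix $T$ and a date $n\ge t_0$. Let $z(\cdot)$ solve (3.2) from $z_n$, and put $e_t=z_t-z(\eta(t-n))$ for $n\le t\le\min(L,n+T/\eta)$.

The projection subtracts an element of $N_K(z_t)$ of norm at most $\eta|H|$. Equation (3.2) subtracts a bounded element of the normal cone at $z(\cdot)$. Since $\langle\nu,z-z'\rangle\ge0$ for $\nu\in N_K(z)$ and $z'\in K$, and $\bar H$ is Lipschitz,
$$|e_t|^2\le(1+C\eta)|e_{t-1}|^2+2\eta\big\langle e_{t-1},H(z_{t-1},Y_t)-\bar H(z_{t-1})\big\rangle+C\eta^2(1+|Y_t|^4).$$
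The last terms sum to $\tilde O(\eta)$. By Cauchy–Schwarz, replacing $Y_t$ by $Y_t'$ changes each partial sum of the middle terms by $\tilde O(\sqrt{\eta\lambda})$.

Apply (A.2) to $f_t=\eta\langle e_{t-1},H(z_{t-1},\cdot)\rangle$. These polynomials have norm $O(\eta)$ and total variation $\tilde O(\eta)$, so the partial sums are $o(1)$. Gronwall's inequality gives $\max_t|e_t|\to0$, uniformly in $n$.

Given $\delta>0$, choose $T$ so that all solutions of (3.2) are within $\delta$ of $z^*$ from time $T$ on. Then $|z_t-z^*|\le\delta+o(1)$ for $t_0+\lceil T/\eta\rceil\le t\le L$. This proves (a). When $t_0=0$ it also shows that
$$\max_{t\le L}|z_t-z(\eta t)|\to0,\tag{A.3}$$
where $z(\cdot)$ starts from $z_0$.

**Step 4. Discounted sums.** Let $G_t$ be polynomials with bounded coefficients such that $\|G_t-G_{t-1}\|\le C\gamma(1+|Y_t|^4+|Y_{t-1}|^4)$. Let $G_t^\circ$ be the part of degree four. Uniformly in $t_0\le n_1<n\le L$,
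$$\sum_{n_1<t\le n}\gamma(1-\gamma)^{n-t}G_t(Y_t)=\sum_{n_1<t\le n}(1-\gamma)^{n-t}\big[\gamma\,\mu_{z_{t-1}}G_t+G_t^\circ(V_t)\big]+o(1).\tag{A.4}$$
To see this, note that
$$G_t(Y_t)-G_t(Y_t')-\lambda^2G_t^\circ(V_t)=\tilde O\big(\lambda^{1/2}|V_t|+\lambda^{3/2}|V_t|^3\big).$$
By Cauchy–Schwarz, the weighted sum of these errors is $\tilde O(\lambda^{-1/2})$. Now apply (A.2) to $f_t=\gamma(1-\gamma)^{n-t}G_t$. The norms of these polynomials are $O(\gamma)$ and sum to $O(1)$, and their total variation is $\tilde O(\gamma)$.

**Step 5. The statistic.** By (a) and Assumption 3.1, $\sum_{L/3<t\le L}|V_t-V_t(h)|^2\to0$. Uniformly for $L/2\le t\le L$, we have
$$W_t=W^*+\chi\sum_{s\le t}(1-\gamma)^{t-s}\Lambda_s(h)\Lambda_s(h)'+o(1).\tag{A.5}$$
Under Test I this follows from (a). Under Test II, apply (A.4) to the entries of $\Lambda\Lambda'$ with $n_1=L/3$. Contributions from earlier dates are polynomially bounded, and are discounted by at least $(1-\gamma)^{L/6}$.

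In particular, $W_t^{-1}$ is bounded on $[L/2,L]$. So (A.4) applies there to $G_t=\Lambda(z_{t-1},\cdot)'W_t^{-1}\Lambda(z_{t-1},\cdot)$. By (A.5), $\mu_{z_{t-1}}G_t\le\theta^*+o(1)$. Put $d_t=(1-\gamma)^{L-t}$ and $\tilde\Lambda_t=d_t^{1/2}\Lambda_t(h)$. If $\tau>L/2$, then $\theta_{L/2}\le\bar\theta$, and we obtain
$$\theta_L\le\theta^*+\sum_{L/2<t\le L}\tilde\Lambda_t'\Big[W^*+\frac\chi{d_t}\sum_{s\le t}\tilde\Lambda_s\tilde\Lambda_s'\Big]^{-1}\tilde\Lambda_t+o(1).\tag{A.6}$$

In case (c), $W_t=W^*+o(1)$ before the last $n$ dates, so (A.6) holds with equality. On the last $n$ dates, $d_t\to1$. This proves (c).

For (b), replace $\chi/d_t$ by $\chi$, which can only increase the sum. The sequence $d_t^{1/4}V_t(h)$ is the response to $\tilde h$ when $A(\beta^*)$ is replaced by $(1-\gamma)^{-1/4}A(\beta^*)$. It differs from $V_t(\tilde h)$ by $O(\gamma)$ in Euclidean norm over $[1,L]$. Hence $\sum_{t\le L}|\tilde\Lambda_t-\Lambda_t(\tilde h)|^2=O(\gamma^2)$. The sum defining $\Theta$ is a Lipschitz function of the score sequence on bounded sets, so (b) follows.

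For (d), $V=0$ and $t_0=0$. By (A.3) and stability, $z_t$ stays as close to $z^*$ as we wish if $\mathcal U$ is small. By (A.4) with $n_1=0$, the matrix $W_t$ likewise stays close to $W^*$. A second application of (A.4) gives $\theta_t\le\theta^*+\Delta/2$ for all $t\le L$. ∎

## Appendix B. Proof of Proposition 4.8

Here $\lambda=\eta^{-1/2}$, and $X_n=(z_n,\theta_n)$ is a Markov chain. The value of $Y_0$ is irrelevant and $W$ is bounded. So Lemma 4.2 and Proposition 4.3 apply from every $x\in K\times[0,\bar\theta]$, and in particular $\mathsf E_x\tau<\infty$. Estimates are uniform in $x$ unless we say otherwise. Write $U=\lambda(x-x^*)$ and $U_n=\lambda(X_n-x^*)$.

The matrix $J$ is stable, and $m(x)-J(x-x^*)=o(|z-z^*|)$. We can therefore fix an inner product on the $x$-space and a closed ball $B$ around $z^*$, interior to $K$, such that
$$\langle x-x^*,m(x)\rangle\le-c|x-x^*|^2,\qquad\bar g(z)\le\theta^*+\Delta/4\qquad(z\in B).\tag{B.1}$$

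**Step 1. One period.** Put $p_0=\mathsf P(\eta g(z^*,\varepsilon)>\Delta)$. Since $\Psi$ is continuous and positive, $p/p_0$ is bounded away from zero and infinity.

Write $\varepsilon=\sqrt{2\varrho}\,u$, where $u$ is uniform on the sphere and independent of $\varrho$. Then $\mathsf P(\varrho>r)\sim Cr^{d/2-1}e^{-r}$. For $\varrho\le2I\lambda$,
$$\eta g(z^*,\varepsilon)=4\eta\varrho^2Q(z^*,u)+o(1).$$
As $4I^2\kappa=\Delta$, this can exceed $\Delta/2$ only if $Q(z^*,u)\ge\kappa/10$ and $\varrho\ge I\lambda/2$. For such $u$ and all $\varrho\ge I\lambda/2$, the derivative of $\eta g(z^*,\varepsilon)$ in $\varrho$ is $(8+o(1))\eta\varrho Q(z^*,u)$. So for $0\le a\le\Delta/2$ there is a unique $\varrho_a(u)\ge I\lambda/2$ at which $\eta g=\Delta-a$, and
$$\varrho_0(u)=(1+o(1))I\lambda\sqrt{\kappa/Q(z^*,u)},\qquad0\le\varrho_0(u)-\varrho_a(u)\le Ca\lambda.\tag{B.2}$$
It follows that $p_0=e^{-(I+o(1))\lambda}$, and that the event $\varrho>2I\lambda$ has probability $o(p_0)$. Directions with $Q(z^*,u)$ bounded away from $\kappa$ contribute $o(p_0)$ to $p_0$.

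For $\varrho\le2I\lambda$ we have $\theta_1=\theta^*+\eta g(z^*,\varepsilon)+O(\sqrt\eta(1+|U|))$. So for some constant $M_0$ and all $y\ge0$,
$$\mathsf P_x(\theta_1>\bar\theta-\sqrt\eta\,y)\le Cp_0e^{M_0(|U|+y)}.\tag{B.3}$$
Indeed, if $a=C\sqrt\eta(1+|U|+y)$ is at most $\Delta/2$, this follows from (B.2). Otherwise the right side exceeds one, provided $M_0$ is large.

Now keep $U$ and $y$ bounded. By the same comparison, only directions with $Q(z^*,u)\to\kappa$ matter. The outcome is in doubt only when $\varrho=\varrho_0(u)+O(1)$, and then the projection is inactive. Put $B_j=\xi_j^2/v_j$ and $C_j=\phi_j'R_j^{-1}\phi_j$, using the estimates before the update. The rank-one inversion formula gives
$$\Lambda_1'W_1^{-1}\Lambda_1=\sum_j\frac{B_jC_j}{(1-\eta+\eta B_j)(1-\eta+\eta C_j)}=\sum_jB_jC_j\big(1-\eta(B_j+C_j)+O(\eta)\big).$$
In this range, $\eta|\varepsilon|^4\to\Delta/\kappa$ and $\lambda\eta^2|\varepsilon|^6\to2I\Delta/\kappa$. Expanding in $z-z^*$ and $\varrho-\varrho_0(u)$, we find
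$$\lambda(\theta_1-\bar\theta)=\frac{2\Delta}I\big[\varrho-\varrho_0(u)+\psi(u)'U-s(u)\big]+o(1).$$
The tail formula for $\varrho$ now gives, uniformly for bounded $U$ and $y$,
$$\mathsf P_x(\theta_1>\bar\theta-\sqrt\eta\,y)=e^{Iy/(2\Delta)}\,\mathsf E\big[e^{\psi(u)'U-s(u)};\ \eta g(z^*,\varepsilon)>\Delta\big]+o(p_0).\tag{B.4}$$

**Step 2. Ordinary fluctuations.** Call a shock *large* if $|\varepsilon|^2>\delta\lambda$, where $\delta\in(0,I)$ is a small constant. For $n\ge L$, let $\mathcal G_n$ be the event that $\tau>n$, that $z_t\in B$ on $[n-L/2,n]$, and that no shock in $(n-L/2,n]$ is large. By Lemma 4.2(a), $\mathsf P_x(\mathcal G_L)=\mathsf P_x(\tau>L)+o(1)$.

We claim that for any $M$, if $\delta$ is small enough,
$$\mathsf E_x\big[e^{M|U_L|};\mathcal G_L\big]\le C.\tag{B.5}$$
Let $\Phi(U)=\exp(M\sqrt{1+|U|^2})$. From a state with $z\in B$ and $\theta\le\bar\theta$, a shock that is not large moves $U$ by $\sqrt\eta\,\zeta$, where
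$$|\zeta|\le C(1+|\varepsilon|^4),\qquad\sqrt\eta|\zeta|\le C\sqrt\eta+C\delta|\varepsilon|^2,\qquad\mathsf E[\zeta;\text{ not large}]=m(x)+O(\eta).$$
For small $\delta$, $\mathsf E[|\zeta|^2e^{M\sqrt\eta|\zeta|};\text{ not large}]$ is bounded. Taylor's formula and (B.1) give
$$\mathsf E[\Phi(U_1);\text{ not large}]\le\Phi(U)\Big(1-\frac{cM\eta|U|^2}{\sqrt{1+|U|^2}}+C\eta\Big)\le(1-\eta)\Phi(U)+C'\eta .$$
Iterate from date $L/2$, where $\Phi\le e^{C\lambda}$. This proves (B.5). It also gives the same bound at each date in $[3L/4,L]$, with the conditions of $\mathcal G_L$ imposed only up to that date.

For bounded $U$, the increment of $U_n$ has mean $\eta JU+o(\eta)$, covariance $\eta\operatorname{Cov}(H,g)+o(\eta)$, and third absolute moment $O(\eta^{3/2})$. Under these conditions the chain, with time step $\eta$, converges weakly on bounded intervals to the diffusion with drift $JU$ and covariance $\operatorname{Cov}(H,g)$. The convergence is uniform over bounded initial points (Stroock and Varadhan (1979), Theorem 11.2.3). The diffusion converges in law to $N(0,\Sigma)$.

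Condition at date $L-\lceil T/\eta\rceil$. The moment bound gives tightness there. From a bounded $U$, the remaining conditions of $\mathcal G_L$ hold with probability tending to one. Letting $\eta\to0$ and then $T\to\infty$ gives, for bounded continuous $f$,
$$\mathsf E_x[f(U_L);\mathcal G_L]=\mathsf P_x(\tau>L)\,\mathsf Ef(N(0,\Sigma))+o(1).$$

Take $M$ large, so that (B.3) and (B.5) give uniform integrability. The vectors $\psi(u)$ range over a compact set, so we may average (B.4) over $U_L$. For each $y\ge0$ this gives
$$\mathsf P_x(\mathcal G_L,\ \theta_{L+1}>\bar\theta-\sqrt\eta\,y)=p\,e^{Iy/(2\Delta)}\mathsf P_x(\tau>L)+o(p).\tag{B.6}$$
The left side is also at most $Cpe^{M_0y}$ for all $y\ge0$.

Let $\mathcal D_n=\mathcal G_n\cap\{\tau=n+1\}$. Conditioning at date $n-L$ and taking $y=0$, we obtain, uniformly in $n\ge L$,
$$\mathsf P_x(\mathcal D_n)=p\,\mathsf P_x(\tau>n)+o(p)\,\mathsf P_x(\tau>n-L).\tag{B.7}$$

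**Step 3. Near misses.** A shock may leave the statistic just below the threshold, so that ordinary shocks complete the crossing. Let $\mathcal N_n$ be the event that $\mathcal G_n$ holds, $n+1<\tau\le n+L$, $z_t\in B$ for $n<t<\tau$, and no shock in $(n+1,\tau]$ is large.

Fix $M_1>\max(M_0,2I/\Delta)$, and decrease $\delta$ as needed. For $z\in B$ and $\theta\le\bar\theta$, the expansion used in Step 2 gives
$$\mathsf E_x\big[e^{M_1\lambda(\theta_1-\theta)};\text{ not large}\big]\le1+M_1\sqrt\eta\,(\bar g(z)-\theta)+O(\eta).$$
By (B.1), for small $\eta$ this is at most one if $\theta\ge\theta^*+\Delta/2$, and at most two otherwise.

Set the process $e^{M_1\lambda(\theta_t-\bar\theta)}$, $t\ge n+1$, to zero at the first large shock after $n+1$. Stop it at a rejection or when $z_t\notin B$. Its expectation then grows by at most $e^{-M_1\lambda\Delta/2}$ per period. So, given $\theta_{n+1}=\bar\theta-\sqrt\eta\,y$ with $y\ge0$, the conditional probability of $\mathcal N_n$ is at most
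$$e^{-M_1y}+Le^{-M_1\lambda\Delta/2}=e^{-M_1y}+o(p).$$
Integrate by parts in $y$, and use (B.6) with dominated convergence. This gives
$$\mathsf P_x(\mathcal N_n)\le\Big(\int_0^\infty M_1e^{-M_1y}\big(e^{Iy/(2\Delta)}-1\big)dy+o(1)\Big)\,p\,\mathsf P_x(\tau>n-L).\tag{B.8}$$
The integral equals $I/(2\Delta M_1-I)$.

**Step 4. All other rejections.** Put $\sigma=\delta/8$. By (4.3), outside an event of probability at most $e^{-(I+\sigma)\lambda}=o(p)$, the first $L$ shocks have the form $\varepsilon'+\sqrt\lambda h$ with $\varepsilon'\in\mathcal A_\eta$ and $\|h\|^2\le2(I+\sigma)$. Suppose this holds and $\tau=L$. With $d_t=(1-\eta)^{L-t}$, Lemma 4.2(b) gives
$$4\kappa I^2-o(1)\le\kappa\sum_td_t|h_t|^4\le2\kappa(I+\sigma)\max_td_t|h_t|^2 .$$
For small $\eta$, some date $t$ therefore has $d_t|h_t|^2\ge2(I-\sigma)$. It follows that $L-t=O(1/\eta)$ and $\sum_{s\ne t}|h_s|^2\le4\sigma=\delta/2$. Thus $\varepsilon_t$ is the only large shock in $[1,L]$. By Lemma 4.2(a), the estimates lie in $B$ on $[L/4,L]$.

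Apply this to the $L$ periods ending at any date $N>2L$. Apart from an event of probability $o(p)\mathsf P_x(\tau>N-L)$, the event $\tau=N$ implies $\mathcal D_{N-1}$ or implies $\mathcal N_n$ for some $n\ge L$.

**Step 5. Summation.** Put $S_n=p\sum_{j\ge n}\mathsf P_x(\tau>j)$. Sum (B.7), (B.8) and the bound of Step 4. The constant $M_1$ is arbitrary, and neither $p$ nor $\tau$ depends on it or on $\delta$. Therefore
$$\sup_{n\ge2L}\big|\mathsf P_x(\tau>n)-S_n\big|=o(p\,\mathsf E_x\tau).$$
Take $n=2L$. Since $pL\to0$, we get $p\,\mathsf E_x\tau=\mathsf P_x(\tau>2L)+o(1)$. Moreover,
$$S_{n+1}=S_n-p\,\mathsf P_x(\tau>n)=(1-p)S_n+o(p)$$
uniformly in $n\ge2L$. Solving this recursion gives $\mathsf P_x(p\tau>t)=e^{-t}\mathsf P_x(\tau>2L)+o(1)$ for each $t>0$.

By Proposition 4.3(a), $\mathsf P_x(\tau>2L)=\mathsf P_x(\tau>L)+o(1)$. Let $x=(z_0,0)$. By (A.3) and (A.4) with $h=0$, on $\mathcal A_\eta$ the statistic stays within $o(1)$ of the solution of $\dot\theta=\bar g(z)-\theta$ up to date $L$. So $\mathsf P_x(\tau>L)$ tends to one if $\theta^{\max}(z_0)<\bar\theta$, and to zero if $\theta^{\max}(z_0)>\bar\theta$. Integrating against $F^i$ completes the proof. ∎

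## References

Ba, C. (2026): "Robust Misspecified Models," earlier version at arXiv:2106.12727.

Borell, C. (1975): "The Brunn–Minkowski Inequality in Gauss Space," *Inventiones Mathematicae*, 30, 207–216.

Borell, C. (1978): "Tail Probabilities in Gauss Space," in *Vector Space Measures and Applications I*. Springer.

Brezis, H. (1973): *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*. North-Holland.

Cho, I.-K., and K. Kasa (n.d.): "Learning and Model Validation," working paper.

Cho, I.-K., and K. Kasa (2015): "Learning and Model Validation," *Review of Economic Studies*, 82, 45–82.

Cho, I.-K., N. Williams, and T. J. Sargent (2002): "Escaping Nash Inflation," *Review of Economic Studies*, 69, 1–40.

Ferré, G. (2024): "Heavy Tailed Large Deviations for Time Averages of Diffusions: The Ornstein–Uhlenbeck Case," arXiv:2402.16992.

Foster, D. P., and H. P. Young (2003): "Learning, Hypothesis Testing, and Nash Equilibrium," *Games and Economic Behavior*, 45, 73–96.

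Gantert, N., K. Ramanan, and F. Rembart (2014): "Large Deviations for Weighted Sums of Stretched Exponential Random Variables," arXiv:1401.4577.

Hashorva, E., D. Korshunov, and V. I. Piterbarg (2015): "Asymptotic Expansion of Gaussian Chaos via Probabilistic Approach," *Extremes*, 18, 315–347.

Janson, S. (1997): *Gaussian Hilbert Spaces*. Cambridge University Press.

Jin, D. J. (2026): "Singular Equilibrium and Selection of Narratives," arXiv:2610.11615.

Kandori, M., G. Mailath, and R. Rob (1993): "Learning, Mutation, and Long Run Equilibria in Games," *Econometrica*, 61, 29–56.

Ledoux, M. (1990): "A Note on Large Deviations for Wiener Chaos," in *Séminaire de Probabilités XXIV*. Springer.

Meerson, B. (2019): "Anomalous Scaling of Dynamical Large Deviations of Stationary Gaussian Processes," *Physical Review E*, 100, 042135.

Nagaev, A. V. (1969): "Integral Limit Theorems Taking Large Deviations into Account When Cramér's Condition Does Not Hold, I and II," *Theory of Probability and Its Applications*, 14, 51–64 and 193–208.

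Nickelsen, D., and H. Touchette (2018): "Anomalous Scaling of Dynamical Large Deviations," *Physical Review Letters*, 121, 090602.

Sargent, T. J. (1999): *The Conquest of American Inflation*. Princeton University Press.

Stroock, D. W., and S. R. S. Varadhan (1979): *Multidimensional Diffusion Processes*. Springer.

Williams, N. (2019): "Escape Dynamics in Learning Models," *Review of Economic Studies*, 86, 882–912.
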